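# ON TOTAL VARIATION ASYMPTOTICS OF SOLUTIONS OF STOCHASTIC PROGRAMS AND GENERALIZED EQUATIONS: UNIQUENESS IN PLACE OF SECOND ORDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Limit distributions of sample solutions are usually obtained by differentiating a solution map. This paper shows that uniqueness can replace differentiability of that map. Consider a stochastic generalized equation with Lipschitz, square integrable data whose noise has, uniformly, an absolutely continuous component. Suppose that local uniqueness of the solution survives small changes of the distribution and of the right-hand side. Then the sample solution is asymptotically equivalent, in total variation, to the solution of the true equation with a normal right-hand side. No monotonicity, nonsingular Jacobian or strict complementarity is assumed. Under the same moment and noise conditions, the result extends to convex programs with estimated constraints and nonsmooth integrands, provided that the true Kuhn–Tucker pair is unique and the expected functions are differentiable near it.

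## CONTENTS

1. Introduction
2. Jacobians of the sample mappings
3. The perturbed equation
4. The asymptotic distribution
5. Discussion

References

## 1. INTRODUCTION

Let $S\subset R^n$ be closed and convex, and let $\xi$ have distribution $P$ on $\Xi$. Consider the stochastic program

$$\text{minimize } g_0(x)\ \text{ subject to } g_i(x)\le0,\ i=1,\dots,p,\ x\in S,\qquad g_i(x)=Ef_i(x,\xi).\tag{1}$$

After the multipliers are added to the variables, its optimality conditions take the form of a generalized equation

$$0\in A(x)+N_S(x),\qquad A(x)=Ea(x,\xi),\tag{2}$$

where $N_S$ is the normal cone. Equilibrium problems, fixed point problems and estimating equations have the same form. Let $x^*$ solve (2). Given independent observations $\xi_1,\dots,\xi_\nu$, one estimates $x^*$ by a solution $x^\nu$ of

$$0\in \hat A_\nu(x)+N_S(x),\qquad \hat A_\nu(x)=\frac1\nu\sum_{i=1}^\nu a(x,\xi_i).\tag{3}$$

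We compare $x^\nu$ with the solution $x(v)$ of the parametric problem

$$v\in A(x)+N_S(x)\tag{4}$$

at $v=Z/\sqrt\nu$, where $Z\sim N(0,\Sigma)$ and $\Sigma=\operatorname{Cov}a(x^*,\xi)$.

The established theory proceeds through derivatives of solution maps. We recall its main conclusions in outline. They are not used in the proofs.

**Assertion 1** (Dupačová 1988). Let a smooth objective depend on a parameter that has an asymptotically normal estimate. If the Hessian is positive definite and $S$ is polyhedral, the limit law of the optimal solutions is that of a normally perturbed quadratic program. It is a mixture of conditioned normal laws.

**Assertion 2** (Shapiro 1989, King and Rockafellar 1993). For smooth data, moment and second order regularity conditions imply that $\sqrt\nu(x^\nu-x^*)$ converges in law to the directional derivative $x'(0;Z)$.

**Assertion 3** (Haberman 1989 without constraints, Brunel 2025 with constraints). For $p=0$ and convex $f_0(\cdot,\xi)$, smoothness of the integrand can be dropped. The function $g_0$ is still required to have a positive definite Hessian at $x^*$, and the limit is expressed by a directional derivative of a projection on $S$.

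Davis, Drusvyatskiy and Jiang (2024) prove normality and optimality when the solution map is smooth. Singular problems have been treated for one decision variable (Smirnov 1949, Ferger 2025) and under prescribed local expansions (Radchenko 2008). Without curvature assumptions, Areces, Duchi and Sommers (2026) bound the true residual of a regularized and randomly tilted sample solution by a quantity of order $\sqrt{n/\nu}$.

Dupačová (1988) pointed out that strict complementarity is a property of the unknown true program and is therefore hard to check. The same objection applies to second order conditions. She also noticed that the parametric and nonparametric approaches lead to the same kind of limit law. We show that the reduction to a parametric problem does not depend on second order conditions, in the strong form

$$d_{TV}\big(x^\nu,\ x(Z/\sqrt\nu)\big)\to0.\tag{5}$$

Here $d_{TV}(X,X')=\sup_D|P\{X\in D\}-P\{X'\in D\}|$ over Borel sets $D$.

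Write $A_Q(x)=\int a(x,\xi)\,Q(d\xi)$. Call a random vector *$(k,c)$-spread* if the law of the sum of $k$ independent copies dominates a measure of mass $c>0$ with density at most $1/c$. All integrands are measurable in $\xi$. The following assumptions refer to a neighborhood $O$ of $x^*$.

**A1 – Lipschitz data.** The map $a(\cdot,\xi)$ is Lipschitz on $O\cap S$ with constant $\kappa(\xi)$. Moreover, $E\kappa<\infty$ and $E\sup_{x\in O\cap S}|a(x,\xi)|^2<\infty$.

**A2 – Stable uniqueness.** There are $r>0$ and an integrable vector function $h$ on $\Xi$, with $Eh=0$, such that

$$v\in A_Q(x)+N_S(x)$$

has at most one solution in $O$ whenever $|v|<r$ and $|\int h\,dQ|<1$. Here $Q$ ranges over probability measures that integrate $\kappa$, $a(x^*,\cdot)$ and $h$.

**A3 – Spread noise.** There are $k$ and $c$ such that $a(x,\xi)$ is $(k,c)$-spread for every $x\in O\cap S$.

Thus A2 asks for uniqueness only when finitely many moments of $Q$ are close to those of $P$. It follows from strong regularity, but it allows the Jacobian of $A$ to be singular. Assumption A3 is a uniform version of Prokhorov's (1952) condition, and it implies that $\Sigma$ is nonsingular.

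Theorem 1 states that A1–A3 imply (5). Theorem 2 proves the corresponding statement for convex programs (1) with square integrable, possibly nonsmooth integrands. It assumes A3, a unique Kuhn–Tucker pair and differentiability of the $g_i$ near $x^*$. In both theorems the sample problem is solved as it stands, with no added noise.

Weak convergence of the scaled true residual at $x^\nu$ is classical under equicontinuity conditions (Huber 1967). To pass from it to the law of $x^\nu$, one needs regularity of the map $x(\cdot)$. Convergence in total variation passes through every measurable map.

We start from the expression of the density of a root as an expected Jacobian determinant; see Skovgaard (1990) and Almudevar, Field and Robinson (2000). A related change of variables, followed by approximation of nonsmooth problems, is used in the privacy literature (Chaudhuri, Monteleoni and Sarwate 2011; Kifer, Smith and Thakurta 2012). The difficulty here is that the sampling error in the Jacobian need not be small compared with the true Jacobian. We express both determinants through determinants of small subsamples, by an extrapolation of the kind used in the generalized jackknife (Schucany, Gray and Owen 1971). Uniqueness then bounds the integrals of the subsample determinants.

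## 2. JACOBIANS OF THE SAMPLE MAPPINGS

In Sections 2 and 3 there are no constraints, and $x$ ranges over an open ball $U\subset R^n$. We assume:

**B1** – The map $a(\cdot,\xi)$ is Lipschitz on $U$ with constant $\kappa(\xi)$. The functions $\kappa$, $a(x,\cdot)$ and $h$ are $P$-integrable, and $Eh=0$. Let $\mathcal Q$ be the set of probability measures that integrate these functions and satisfy $|\int h\,dQ|<1$. For every $Q\in\mathcal Q$, the map $A_Q$ is injective on $U$.

A continuous injective map of $U$ into $R^n$ has constant local degree $\pm1$. This degree is the sign of its Jacobian determinant wherever that determinant exists and is nonzero. Since $\mathcal Q$ is convex, any two maps $A_Q$ are homotopic through injective maps and have the same degree. After a reflection of $U$, we may therefore suppose that $\det\nabla A_Q\ge0$ almost everywhere for every $Q\in\mathcal Q$. The area formula gives

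$$\int_D\psi(A_Q(x))\det\nabla A_Q(x)\,dx=\int_{A_Q(D)}\psi(v)\,dv\tag{6}$$

for $Q\in\mathcal Q$, Borel $D\subset U$ and Borel $\psi\ge0$.

Suppose for now that $\kappa$ is bounded. By the theorems of Rademacher and Fubini, for almost every $x$ the matrices $J_i=\nabla_xa(x,\xi_i)$ exist almost surely, and $EJ_i=\nabla A(x)$. Fix such an $x$. For nonempty $I\subset\{1,\dots,\nu\}$ put

$$H_I=\det\Big(\frac1{|I|}\sum_{i\in I}J_i\Big),$$

and let $D_l$ be the average of $H_I$ over all sets $I$ of size $l$.

Expand $\det\sum_{i\in I}J_i$ by multilinearity in the columns. There is one term for each tuple $(i_1,\dots,i_n)\in I^n$. A tuple with $t$ distinct entries lies in a uniformly chosen $l$-element set with probability

$$\frac{l(l-1)\cdots(l-t+1)}{\nu(\nu-1)\cdots(\nu-t+1)}.$$

This is a polynomial in $l$ of degree $t\le n$ without constant term. Hence $D_l=\pi(1/l)$ for a random polynomial $\pi$ of degree at most $n-1$. Only tuples with $n$ distinct entries contribute to $\pi(0)$. For $\nu\ge n$, independence therefore gives $E\pi(0)=\det EJ_1$.

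Let $\lambda_1,\dots,\lambda_n$ be the Lagrange basis polynomials for the nodes $1,1/2,\dots,1/n$. Interpolation of $\theta\mapsto\pi(\theta/m)$ yields the following identities.

**LEMMA 1** *If $m\ge1$ and $nm\le\nu$, then*

$$\det\nabla\hat A_\nu(x)=\sum_{j=1}^n\lambda_j(m/\nu)\,D_{jm},\qquad \det\nabla A(x)=\sum_{j=1}^n\lambda_j(0)\,ED_{jm}.\tag{7}$$

Next we show that weighting by $|H_I|$ cannot greatly enlarge a centered sum. Let $H$ be a finite sum of bounded functions, each depending on at most $n$ of $\xi_1,\dots,\xi_l$. Normalize so that $E|H|=1$. Let $F$ be a bounded centered vector function, let $\xi_i'$ be independent copies of the observations, and put $\Delta_i=F(\xi_i)-F(\xi_i')$.

Exchange $\xi_i$ and $\xi_i'$ according to independent random signs $\epsilon_i$. For fixed pairs, $H$ becomes a polynomial of degree at most $n$ in the signs. The inequality $\|H\|_4\le3^{n/2}\|H\|_2$ of Bonami (1970), together with Hölder's inequality, gives $\|H\|_2\le3^n\|H\|_1$. These norms refer to the signs. Also

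$$\Big(E_\epsilon\Big|\sum_i\epsilon_i\Delta_i\Big|^4\Big)^{1/2}\le\sqrt3\sum_i|\Delta_i|^2,$$

and the right side is unchanged by the exchanges. Jensen's inequality in the $\xi_i'$, followed by the Cauchy–Schwarz inequality in the signs, gives

$$E\Big[|H|\,\Big|\sum_iF(\xi_i)\Big|^2\Big]\le E\Big[|H|\,\Big|\sum_i\Delta_i\Big|^2\Big]\le3^{n+1}E\Big[|H|\sum_i|\Delta_i|^2\Big].\tag{8}$$

Let $V$ be centered, with $|V|\le\beta$ and $E|V|^2=\sigma_0^2$. Put $q=E[|H|\sum_i|V(\xi_i)|^2]$. For $F=|V|^2-\sigma_0^2$ we have $|\Delta_i|^2\le\beta^2(|V(\xi_i)|^2+|V(\xi_i')|^2)$. Thus (8) implies

$$(q-l\sigma_0^2)^2\le3^{n+1}\beta^2(q+l\sigma_0^2),$$

so that $q\le2l\sigma_0^2+6\cdot3^{n+1}\beta^2$. For $F=V$, the right side of (8) equals $3^{n+1}(q+l\sigma_0^2)$. The column expansion shows that $H_I$ has the required form, and we obtain

**LEMMA 2** *There is $C_0\ge1$, depending only on $n$, such that $EV=0$, $|V|\le\beta$ and $E|V|^2\le\sigma^2$ imply*

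$$E\Big[|H_I|\,\Big|\sum_{i\in I}V(\xi_i)\Big|^2\Big]\le C_0\big(|I|\sigma^2+\beta^2\big)E|H_I|.\tag{9}$$

## 3. THE PERTURBED EQUATION

Fix $\nu$, $K\ge1$ and $0<\tau\le1/\nu$. Let $W$ be standard normal and independent of the sample. On the event

$$\mathcal E=\Big\{\Big|\frac1\nu\sum_ih(\xi_i)\Big|<1\Big\},$$

let $x^{\nu,\tau}$ be the solution in $U$ of $\hat A_\nu(x)=\tau W/\sqrt\nu$, if there is one. Otherwise $x^{\nu,\tau}$ is undefined. An undefined solution is assigned an extra value outside $R^n$, at which all test functions vanish. The term $\tau W$ will be removed in Section 4.

Put

$$Y(x,\xi)=a(x,\xi)-A(x),\qquad \Omega=\{x\in U:\sqrt\nu\,|A(x)|\le K\}.$$

In addition to B1, assume the following with some $k$ and $c\in(0,1]$.

**B2** – The function $\kappa$ is bounded. There is a centered vector $s(\xi)$ whose covariance $\Gamma$ has eigenvalues in $[c,1/c]$. For $x\in\Omega$, the vector $V(x,\xi)=\big(Y(x,\xi)-s(\xi),\ h(\xi)/\sqrt\nu\big)$ satisfies $|V|\le\beta$ and $E|V|^2\le\sigma^2$. Moreover, $|Y(x,\xi)|\le B$, where $B\ge1$.

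**B3** – For each $x\in\Omega$ there is a $(k,c)$-spread vector $Y'(x,\xi)$ with $E|Y-Y'|\le\tau^{n+2}/c$.

Define

$$\varepsilon=\sigma+(\beta/\sqrt\nu)^{1/2}+B/\sqrt\nu,\qquad m=\lceil4C_0\nu\varepsilon^2\rceil.$$

Below, $C$ denotes positive constants that depend only on $n,k,c$. We shall prove a bound of order $K^n\varepsilon$ for a difference of probabilities, so we may suppose that $\varepsilon$ is small. Since $\varepsilon\ge\nu^{-1/2}$, this makes $\nu$ large. It also makes $m/\nu\le C\varepsilon^2$ small.

*The integrals of the subsample determinants.* For $|I|=l\ge m$ put $d_l(x)=\nu^{n/2}E|H_I|$. Let $\bar V_I$ and $\bar s_I$ denote averages over $I$. By (9), for almost every $x\in\Omega$,

$$E\big[|H_I|\,\nu|\bar V_I|^2\big]\le C_0\nu\Big(\frac{\sigma^2}l+\frac{\beta^2}{l^2}\Big)E|H_I|\le\tfrac12E|H_I|.$$

Consequently,

$$E|H_I|\le2E\big[|H_I|\,1\{\sqrt\nu|\bar V_I|<1\}\big].\tag{10}$$

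Fix the sample and consider the set of $x\in\Omega$ at which $\sqrt\nu|\bar V_I(x)|<1$. If this set is nonempty, the empirical measure of the subsample belongs to $\mathcal Q$. The subsample mapping, multiplied by $\sqrt\nu$, then maps the set injectively into the ball of radius $K+1$ about $\sqrt\nu\,\bar s_I$. The center does not depend on $x$. Integrating (10) and using (6), we get

$$\int_\Omega d_l(x)\,dx\le CK^n,\qquad m\le l\le\nu.\tag{11}$$

*A conditional local limit estimate.* Fix $x\in\Omega$ and put

$$y=\sqrt\nu A(x),\qquad M_I=\frac1{\sqrt\nu}\sum_{i\in I}Y(x,\xi_i),\qquad T_I=\frac1\nu\sum_{i\in I}h(\xi_i).$$

Write $M$ for the first sum taken over the whole sample, so that $\sqrt\nu\hat A_\nu(x)=y+M$. Let $\varphi_\Gamma$ and $\varphi_\tau$ be the densities of $N(0,\Gamma)$ and of $\tau W$. We shall construct a random variable $w\in\{0,1\}$ such that, for every $I$ with $|I|\le nm$,

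$$\Big|E\big[1_{\mathcal E}\,w\,\varphi_\tau(y+M)\mid\xi_I\big]-\varphi_\Gamma(y)\Big|\le C\big(\varepsilon+|M_I|+|T_I|\big),\tag{12}$$

where $\xi_I=(\xi_i)_{i\in I}$. The construction is the usual splitting argument; compare Bally and Caramellino (2016).

Divide the indices into two halves, and choose $N=\lfloor\nu/2k\rfloor$ disjoint blocks of length $k$ in each half. By B3, the law of the sum of $Y'$ over a block has a component of mass $c$ with bounded density. Given the sample, mark the blocks independently. The marking probability is the Radon–Nikodym derivative of this component with respect to that law, evaluated at the block sum.

Unconditionally, the blocks are then marked independently with probability $c$. The sum over a marked block has density at most $c^{-2}$ and first moment at most $C$. Its characteristic function $\gamma$ satisfies

$$\int|\gamma|^2\le C,\qquad |\gamma(t)|\le1-C^{-1}\min(|t|^2,1).\tag{13}$$

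The first bound is Plancherel's theorem. For the second, write $1-|\gamma(t)|$ as the expectation of $1-\cos(t^Tu-\vartheta)$ for a suitable $\vartheta$, where $u$ is the block sum. Half of the mass of $u$ lies in a fixed ball. Within this ball, the set where $t^Tu-\vartheta$ is within $\eta\min(|t|,1)$ of a multiple of $2\pi$ has volume at most $C\eta$. For a small fixed $\eta$ its mass is at most $1/4$, which proves (13).

Let $w=1$ if each half contains at least $cN/2$ marked blocks, and let $w=0$ otherwise. We may suppose that $nm\le cN/8$. Hoeffding's inequality for the blocks disjoint from $I$ gives

$$P\{w=0\mid\xi_I\}\le2e^{-\nu/C}.\tag{14}$$

When $w=1$, each half has at least $cN/4$ marked blocks disjoint from $I$.

Let $\rho\in[0,1]$ be a function of $\xi_I$ and of the observations in one half. Define

$$\Phi_\rho(t)=e^{-\tau^2|t|^2/2}E\big[\rho\,w\,e^{it^T(M-M_I)}\mid\xi_I\big].$$

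Replace $Y$ by $Y'$ in the exponent. Then condition on all marks, and on all observations except those in the marked blocks of the other half that avoid $I$. This gives

$$|\Phi_\rho(t)|\le E[\rho\mid\xi_I]\,|\gamma(t/\sqrt\nu)|^{cN/4}+C\sqrt\nu\,\tau^{n+2}|t|\,e^{-\tau^2|t|^2/2}.\tag{15}$$

The last term is the cost of the replacement, and its integral is at most $C\sqrt\nu\,\tau\le C\varepsilon$. By (13), the factor $|\gamma(t/\sqrt\nu)|^{cN/4}$ is at most $e^{-|t|^2/C}$ for $|t|\le\sqrt\nu$. Its integral over $|t|>\sqrt\nu$ is at most $C\nu^{n/2}e^{-\nu/C}$. Fourier inversion therefore yields

$$E\big[\rho\,w\,\varphi_\tau(y+M)\mid\xi_I\big]\le C\,E[\rho\mid\xi_I]+C\varepsilon.\tag{16}$$

Now take $\rho=1$, and let $\chi$ be the characteristic function of $Y(x,\xi)$. We have $E|Y|^3\le CB$ and $\|\operatorname{Cov}Y-\Gamma\|\le C\sigma$. For a small constant $c_1$ and $|t|\le c_1/\varepsilon$, Taylor's formula gives

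$$e^{-\tau^2|t|^2/2}\chi(t/\sqrt\nu)^{\nu-|I|}=\exp\big(-\tfrac12t^T\Gamma t+R(t)\big),$$

where

$$|R(t)|\le C\varepsilon(|t|^2+|t|^3)\le\tfrac14t^T\Gamma t.$$

Use this formula and (14) for $|t|\le c_1/\varepsilon$, and use (15) for larger $|t|$. It follows that $\int|\Phi_1(t)-e^{-t^T\Gamma t/2}|\,dt\le C\varepsilon$. Hence

$$\Big|E\big[w\,\varphi_\tau(y+M)\mid\xi_I\big]-\varphi_\Gamma(y+M_I)\Big|\le C\varepsilon.\tag{17}$$

Let $I_1,I_2$ be the two halves with $I$ removed. Outside $\mathcal E$, one of $|T_I|,|T_{I_1}|,|T_{I_2}|$ is at least $1/3$. The indicator of the first event is at most $3|T_I|$. Each of the other two has conditional probability at most $9\sigma^2$. Apply (16) to these three indicators. Together with (17) and the Lipschitz continuity of $\varphi_\Gamma$, this proves (12).

*Comparison of the densities.* Let $Z\sim N(0,\Gamma)$. By (6), the densities on $U$ of $x^{\nu,\tau}$ and of $A^{-1}(Z/\sqrt\nu)$ are

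$$\mu(x)=\nu^{n/2}E\big[1_{\mathcal E}\det\nabla\hat A_\nu(x)\,\varphi_\tau(y+M)\big],\qquad \mu_0(x)=\nu^{n/2}\det\nabla A(x)\,\varphi_\Gamma(y).$$

The first integrand is nonnegative, so inserting the factor $w$ gives a lower bound for $\mu(x)$. After inserting it, expand the determinant by (7) and condition each term on its subsample $\xi_I$. For $|I|\le nm$, Lemma 2 and the Cauchy–Schwarz inequality give

$$E\big[|H_I|(|M_I|+|T_I|)\big]\le C\varepsilon\,E|H_I|.$$

Thus (12) implies

$$\mu(x)\ge\nu^{n/2}\varphi_\Gamma(y)\sum_j\lambda_j(m/\nu)ED_{jm}-C\varepsilon\sum_jd_{jm}(x).$$

Since $|\lambda_j(m/\nu)-\lambda_j(0)|\le C\varepsilon^2$, the second identity in (7) gives

$$\mu_0(x)-\mu(x)\le C\varepsilon\sum_{j=1}^nd_{jm}(x)\quad\text{for almost every }x\in\Omega.$$

The integral of the right side is controlled by (11). The integral of $\mu_0$ outside $\Omega$ is at most $P\{|Z|>K\}$. We have proved

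**PROPOSITION 1** *Under B1–B3, for $Z\sim N(0,\Gamma)$ and every Borel set $D\subset U$,*

$$P\{A^{-1}(Z/\sqrt\nu)\in D\}-P\{x^{\nu,\tau}\in D\}\le CK^n\varepsilon+P\{|Z|>K\}.\tag{18}$$

*The constant $C$ depends only on $n,k,c$. In particular, it does not depend on the derivatives of $a$ or $A$.*

To remove the boundedness assumptions, we need one more comparison. Let $Q_0,Q_1\in\mathcal Q$ satisfy $\sqrt\nu|A_{Q_1}-A_{Q_0}|\le1$ on $U$. Put

$$A^t=(1-t)A_{Q_0}+tA_{Q_1},\qquad e(t,x)=\nu^{n/2}\det\nabla A^t(x).$$

For each $t\in[0,1]$, the function $e(t,\cdot)$ is nonnegative almost everywhere. By (6), its integral over $\{\sqrt\nu|A^0|\le K+1\}$ is at most $CK^n$. Since $e$ is a polynomial of degree at most $n$ in $t$, interpolation gives

$$|e(\theta,x)-e(0,x)|\le C\theta\sum_{j=0}^ne(j/n,x),\qquad0\le\theta\le1.$$

Also $|\varphi_\Gamma(\sqrt\nu A^\theta)-\varphi_\Gamma(\sqrt\nu A^0)|\le C\theta$. Comparing densities, we find

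$$\big|P\{(A^\theta)^{-1}(Z/\sqrt\nu)\in D\}-P\{(A^0)^{-1}(Z/\sqrt\nu)\in D\}\big|\le CK^n\theta+P\{|Z|>K\}.\tag{19}$$

Now let $a$ and $\tau\in(0,1/\nu]$ depend on $\nu$, while $P$, $U$ and $h$ stay fixed. Keep B1, require B3 for all $x\in U$ with fixed $k,c$, and replace B2 by:

**B4** – There are functions $L$ and $s$, independent of $\nu$, with $EL^2<\infty$, $Es=0$ and $\Sigma=\operatorname{Cov}s$ nonsingular. They satisfy $|s|\le L$ and $|Y(x,\xi)|\le L(\xi)$ on $U$. For every fixed $K$,

$$\sup_{x\in\Omega}E|Y(x,\xi)-s(\xi)|^2\to0.$$

Put $G=\{L\le\eta_\nu\sqrt\nu,\ |h|\le\eta_\nu\nu,\ \kappa\le R_\nu\}$. If $\eta_\nu\to0$ slowly enough and $R_\nu\to\infty$ fast enough, then $\nu P(G^c)\to0$. Hence $E[|h|1_{G^c}]\to0$, and the Cauchy–Schwarz inequality gives $\sqrt\nu E[L1_{G^c}]\to0$. Choose $\theta=\theta_\nu\to0$ so that these three quantities are $o(\theta)$. Define

$$Q_0=P(\cdot\mid G),\qquad Q_1=Q_0+\theta^{-1}(P-Q_0).$$

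For large $\nu$, both are probability measures in $\mathcal Q$, and $\sqrt\nu|A_{Q_1}-A_{Q_0}|\le1$. Moreover $A^\theta=A$, so (19) compares $A$ with $A_{Q_0}$.

Samples from $P$ and from $Q_0$ differ by at most $\nu P(G^c)$ in total variation. Apply Proposition 1 under $Q_0$, with $s$ recentered and $h$ replaced by $2(h-\int h\,dQ_0)$. Its assumptions hold for large $\nu$:

- The new class $\mathcal Q$ and the new event $\mathcal E$ are contained in the old ones.
- The new set $\Omega$ is contained in the old one with $K+1$ in place of $K$.
- B3 holds with $c/2$, since the law of $k$ observations changes by at most $kP(G^c)$.
- We have $\Gamma\to\Sigma$, $B+\beta=o(\sqrt\nu)$ and $\sigma\to0$. The last relation uses B4 and $E[|h|^21_G]/\nu\le\eta_\nu E|h|$.

Thus $\varepsilon\to0$. Also $N(0,\Gamma)\to N(0,\Sigma)$ in total variation. Combine (18) and (19), let $\nu\to\infty$, and then let $K\to\infty$. The conclusion is

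**PROPOSITION 2** *Let B1 and B4 hold, and let B3 hold throughout $U$ with fixed constants. Then, for $Z\sim N(0,\Sigma)$,*

$$\sup_{D\subset U}\Big(P\{A^{-1}(Z/\sqrt\nu)\in D\}-P\{x^{\nu,\tau}\in D\}\Big)\to0.$$

## 4. THE ASYMPTOTIC DISTRIBUTION

We return to (2) and assume A1–A3. Let $\Pi$ be the projection on $S$. Following Robinson (1992), introduce the normal map

$$\bar a(z,\xi)=a(\Pi z,\xi)+z-\Pi z,$$

with expectations $\bar A$ and $\bar A_Q$. The equation $\bar A_Q(z)=v$ holds exactly when $z=x+v-A_Q(x)$ for a solution $x$ of $v\in A_Q(x)+N_S(x)$. In that case $x=\Pi z$. Put $z^*=x^*-A(x^*)$.

Append to $h$ the components $(2/r)(a(x^*,\xi)-A(x^*))$ and $\kappa-E\kappa$. If $|\int h\,dQ|<1$, then $|\bar A_Q(z^*)|<r/2$, and $\bar A_Q$ has Lipschitz constant at most $E\kappa+2$ near $z^*$. Choose a ball $U$ about $z^*$ so small that $\Pi U\subset O$ and $|\bar A_Q|<r$ on $U$ for all these $Q$. By A2, the family $\bar a$ satisfies B1.

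By invariance of domain, $\bar A$ is a homeomorphism of $U$ onto a neighborhood of $0$. Thus $x(v)=\Pi\bar A^{-1}(v)$ exists for small $v$, and the sets $\Omega$ shrink to $z^*$. Assumption B4 follows by dominated convergence, with $s=a(x^*,\xi)-A(x^*)$. Assumption B3 follows from A3, with $Y'=Y$.

Proposition 2 applies to every sequence $\tau_\nu\in(0,1/\nu]$, so its conclusion is uniform in $\tau$. Write $z^{\nu,\tau}$ for the solution considered there. Integration over level sets gives numbers $e_\nu\to0$ such that

$$Eb(z^{\nu,\tau})\ge Eb\big(\bar A^{-1}(Z/\sqrt\nu)\big)-e_\nu\tag{20}$$

for all such $\tau$ and all continuous $b:U\to[0,1]$ with compact support.

On $\mathcal E$, let $z^\nu$ be the zero in $U$ of the sample normal map, if it exists. As $\tau\downarrow0$, every cluster point of $z^{\nu,\tau}$ in the support of $b$ equals $z^\nu$. Hence $\limsup b(z^{\nu,\tau})\le b(z^\nu)$, and (20) holds for $z^\nu$. It extends to indicators of compact sets, and then to Borel sets by inner regularity. Since $\bar A^{-1}(Z/\sqrt\nu)$ exists with probability tending to one,

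$$d_{TV}\big(z^\nu,\ \bar A^{-1}(Z/\sqrt\nu)\big)\to0.$$

We may apply the maps $\Pi$ and $\sqrt\nu\bar A$ to both variables. Note that $\Pi z^\nu=x^\nu$ and $\bar A(z^\nu)=A(x^\nu)-\hat A_\nu(x^\nu)$.

For a rate, suppose that $a(x^*,\cdot)$, $\kappa$ and $h$ are bounded, and that $|x(v)-x^*|=O(|v|^\alpha)$ with $0<\alpha\le1$. Use Proposition 1 in place of Proposition 2, with $K$ a large multiple of $\sqrt{\log\nu}$. Then $\sigma$, $\beta$ and $\varepsilon$ are all $O((K/\sqrt\nu)^\alpha)$. This completes the proof of the main result.

**THEOREM 1** *Let A1–A3 hold. With probability tending to one, (3) has exactly one solution $x^\nu$ in $O$, and*

$$x^\nu=x(v^\nu),\qquad v^\nu=A(x^\nu)-\hat A_\nu(x^\nu).$$

*For $Z\sim N(0,\operatorname{Cov}a(x^*,\xi))$,*

$$d_{TV}\big(\sqrt\nu\,v^\nu,\ Z\big)\to0,\qquad d_{TV}\big(x^\nu,\ x(Z/\sqrt\nu)\big)\to0.$$

*If, in addition, $a(x^*,\cdot)$, $\kappa$ and $h$ are bounded and $|x(v)-x^*|=O(|v|^\alpha)$ for some $\alpha\in(0,1]$, then both distances are $O\big(\nu^{-\alpha/2}(\log\nu)^{(n+\alpha)/2}\big)$.*

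Recourse functions often have kinks, so their gradients violate A1. Since Proposition 2 puts no uniform bound on Lipschitz constants, such functions can be reached by approximation. Consider program (1), and put $\omega=(x,u)$, $S'=S\times R^p_+$ and

$$a(\omega,\xi)=\Big(\nabla f_0(x,\xi)+\sum_{i=1}^pu_i\nabla f_i(x,\xi),\ -f_1(x,\xi),\dots,-f_p(x,\xi)\Big).\tag{21}$$

We assume:

**C1** – Each $f_i(\cdot,\xi)$ is finite and convex on $R^n$, and $Ef_i(x,\xi)^2<\infty$ for every $x$.

**C2** – Program (1) has exactly one Kuhn–Tucker pair $\omega^*=(x^*,u^*)$. The functions $g_i$ are differentiable in a neighborhood of $x^*$.

**C3** – For fixed $k,c$, the vector (21) is $(k,c)$-spread for all $\omega\in S'$ near $\omega^*$.

By convexity, the local suprema and local Lipschitz constants of the $f_i$ are square integrable. Where $g_i$ is differentiable, the nonnegative differences between the right and left partial derivatives of $f_i$ have mean zero. Thus (21) is defined almost surely for each $\omega$ near $\omega^*$. For $v=(v',v'')$, problem (4) becomes the Kuhn–Tucker system of

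$$\text{minimize } g_0(x)-x^Tv'\ \text{ subject to } g_i(x)+v_i''\le0,\ i=1,\dots,p,\ x\in S.\tag{22}$$

Let $\mathcal T$ and $\mathcal T_\nu$ be the Kuhn–Tucker operators of the true and sample programs, formed with subdifferentials and including $N_{S'}$. They are maximal monotone. We use two standard facts about a maximal monotone operator $\mathcal T$ (Brézis 1973, Chapter II; Rockafellar and Wets 1998, Chapter 12):

(i) As $\lambda\downarrow0$, the point $(\mathcal T+\lambda\,\mathrm{Id})^{-1}(v)$ converges to the element of least norm in $\mathcal T^{-1}(v)$. If that set is empty, its norm tends to infinity.

(ii) If $\mathcal T^{-1}(0)=\{\omega^*\}$, then $\mathcal T^{-1}(v)$ is nonempty for small $v$ and shrinks to $\omega^*$ as $v\to0$.

Let $\omega^\nu$ and $\omega(v)$ be the elements of least norm in $\mathcal T_\nu^{-1}(0)$ and $\mathcal T^{-1}(v)$.

Convolve each $f_i(\cdot,\xi)$ with a smooth probability density supported in the ball of radius $\delta\le1$. Let $a^\delta$ be the corresponding map (21). For $\lambda>0$, the map $a^\delta(\omega,\xi)+\lambda\omega$ is strongly monotone on $S'$, and it is Lipschitz on bounded sets with an integrable constant. Its normal map therefore satisfies B1 with $h=0$, in dimension $n+p$. Take for $U$ a small ball about $z^*=\omega^*-A(\omega^*)$. From now on $\Pi$ is the projection on $S'$.

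If $\delta\to0$ and $\omega_\delta\to\omega$ near $\omega^*$, then $a^\delta(\omega_\delta,\xi)\to a(\omega,\xi)$ almost surely. Indeed, subgradients of convergent convex functions converge at a point of differentiability of the limit. For the same reason, $a(\omega_\delta,\xi)\to a(\omega,\xi)$ along sequences. Dominated convergence and compactness show that $a(\omega,\cdot)$ is continuous in $L^2$ and that

$$\sup_{\omega\in\Pi(\operatorname{cl}U)}E|a^\delta(\omega,\xi)-a(\omega,\xi)|^2\to0.\tag{23}$$

As $\delta,\lambda\to0$, the expected normal maps thus converge uniformly on $\operatorname{cl}U$ to a continuous map whose only zero is $z^*$. The sets $\Omega$ consequently shrink to $z^*$, and B4 holds for all sequences with $\delta,\lambda\le1/\nu$. By (23) and C3, assumption B3 holds once $\delta$ is small enough relative to $\tau$.

Let $\omega^{\nu,\tau,\lambda,\delta}$ and $\omega^{\lambda,\delta}(v)$ solve the regularized sample and true generalized equations, with right-hand sides $\tau W/\sqrt\nu$ and $v$. They exist and are unique by strong monotonicity. Let $z^{\lambda,\delta}(v)$ be the corresponding solution of the true normal equation. Proposition 2 gives numbers $e_\nu\to0$ such that, for $\tau,\lambda\le1/\nu$ and all sufficiently small $\delta$,

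$$Eb(\omega^{\nu,\tau,\lambda,\delta})\ge Eb\big(\omega^{\lambda,\delta}(Z/\sqrt\nu)\big)-e_\nu-P\{z^{\lambda,\delta}(Z/\sqrt\nu)\notin U\}.\tag{24}$$

Here $b:R^{n+p}\to[0,1]$ is any continuous function with compact support.

Keep $\nu$ fixed and let $\delta\to0$. Strong monotonicity bounds the solutions. Their cluster points solve the inclusions for $\mathcal T_\nu+\lambda\,\mathrm{Id}$ and $\mathcal T+\lambda\,\mathrm{Id}$, because limits of the smoothed gradients are subgradients and $N_{S'}$ has a closed graph. These inclusions have unique solutions, which depend continuously on the right-hand side.

Next let $\tau\to0$, and then $\lambda\to0$. By (i), the two expectations in (24) converge to $Eb(\omega^\nu)$ and $Eb(\omega(Z/\sqrt\nu))$. By (ii), there is $r_0>0$ such that for $|v|<r_0$ the point $z^{\lambda,\delta}(v)$ converges to $\omega(v)+v-A(\omega(v))\in U$. Therefore

$$Eb(\omega^\nu)\ge Eb\big(\omega(Z/\sqrt\nu)\big)-e_\nu-P\{|Z|\ge r_0\sqrt\nu\}.$$

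Passing to Borel sets as before, we arrive at

**THEOREM 2** *Let C1–C3 hold, and let $Z\sim N(0,\operatorname{Cov}a(\omega^*,\xi))$. The Kuhn–Tucker pairs of least norm, $\omega^\nu$ for the sample version of (1) and $\omega(Z/\sqrt\nu)$ for (22), exist with probability tending to one. They satisfy*

$$d_{TV}\big(\omega^\nu,\ \omega(Z/\sqrt\nu)\big)\to0.$$

## 5. DISCUSSION

Relation (5) is preserved by arbitrary measurable maps, which may depend on $\nu$. Under the assumptions of either theorem, a normalization of the sample solution has a limit law if and only if the same normalization of the parametric solution has one, and the two limits agree. This includes different rates in different directions and nonlinear changes of coordinates. The approximation remains valid when there is no limit law.

In particular, the probability that $x^\nu$ lies in a given face of $S$ differs by $o(1)$ from the corresponding probability for $x(Z/\sqrt\nu)$. These probabilities are the weights in Dupačová's mixture. Weak convergence alone does not determine them, since a point may approach a face without belonging to it. The same remark applies to the set of positive multipliers and to the rank of a semidefinite solution.

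Assumption A2 covers three different situations.

- *Strong regularity.* Suppose that $a(\cdot,\xi)$ is continuously differentiable near $x^*$ with an integrable bound on its derivative, and that (2) is strongly regular in the sense of Robinson (1980). Let $O$ be a small ball. Take for $h$ a large multiple of the centered vector formed by $a(x^*,\xi)$, $\nabla a(x^*,\xi)$ and the oscillation of $\nabla a(\cdot,\xi)$ on $O$. Then $A_Q$ differs from the linearization of $A$ by a small map with a small Lipschitz constant. Robinson's contraction argument gives uniqueness.
- *Strict monotonicity.* If every $a(\cdot,\xi)$ is strictly monotone, A2 holds with $h=0$.
- *Fixed points.* Let $S=R^n$ and $a(x,\xi)=x-F(x,\xi)$. If $\|F(x,\xi)-F(x',\xi)\|<\|x-x'\|$ for $x\ne x'$ in some fixed norm, A2 again holds with $h=0$.

In the last two cases the true Jacobian may vanish at $x^*$.

Assumption A3 holds with $k=1$ if $\xi$ has a density bounded away from zero near a point $\xi^0$, and $\nabla_\xi a$ is continuous and of rank $n$ near $(x^*,\xi^0)$. Some such assumption is needed. For $a(x,\xi)=x-\xi$ and $S=R^n$, failure of A3 means that all sample means have singular laws, so the distance in (5) equals one.

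Nor is it enough to impose A3 at $x^*$ alone. Let $S=R$, let $\xi$ be uniform on $[-1,1]$, and let $[\xi]_j$ be the nearest multiple of $2^{-j-3}$. Put $a(0,\xi)=\xi$ and $a(\pm2^{-j},\xi)=\pm2^{-j}+[\xi]_j$, and interpolate linearly. All slopes lie between $1/2$ and $3/2$, so A1 and A2 hold, and $A(x)=x$. Yet $x^\nu$ takes only countably many values, and the distance in (5) is again one.

Two limitations remain. Theorem 2 does not cover nonunique multipliers. It also does not cover models whose gradients have discrete laws, such as linear recourse in which only the right-hand side is random.
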